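\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}

\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bs}{\beta^\star}
\newtheorem{defn}{Definition}
\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}

\title{A Short Proof of Tolerance for\\ Trimmed Principal Component Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression model trained on untrusted data can be ruined by a few
planted examples. Trimmed principal component regression (T-PCR) resists
such poisoning by fitting first a subspace, and then a linear model, to
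the examples that fit best. The main theorem of Liu, Li, Vorobeychik and
Oprea states that, once the subspace is recovered, the prediction loss of
T-PCR exceeds $4\sigma^2(1+1/\sqrt{1-\gamma})^2\log z$ with probability at
most $c_1z^{-c_2}$. Here $\sigma$ is the label noise level and $\gamma$ is
the corruption ratio. We prove this with one triangle inequality, one
comparison of norms, and Markov's inequality. The proof keeps the same
threshold, works at every sample size, and avoids two unjustified steps of
the original argument. Its constants are explicit. They depend on the
features, and we show that they must.
\end{abstract}

\section{Introduction}

Learning systems often collect training data from sources that they do not
control. A party with a stake in the predictions can then mount a
\emph{poisoning attack} by contributing examples of its own design. A
defense is useful only if it works against every such design, which is
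something that experiments cannot confirm. Its guarantee should therefore
have a proof that is easy to check.

Liu et al.~\cite{liu16,liu17} proposed T-PCR as a defense for linear
regression with nearly low-rank features. Their analysis culminates in a
tolerance theorem \cite[Theorem~5, via Lemma~1]{liu16}; all numbering below
refers to the arXiv version. We know of no proof other than theirs. It
expands the squared residuals, bounds the cross term by Cauchy--Schwarz,
estimates the noise coordinate by coordinate, solves a quadratic
inequality, and lets the sample size tend to infinity. Two of these steps
are not justified. A tail bound for one noise coordinate is used for all
coordinates at once. Also, the law of large numbers is applied to the
retained examples, although the attacker influences which examples are
retained.

In this work, we give a complete proof in about a dozen lines. Working with
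norms in place of their squares removes the expansion, the cross term and
the quadratic. Treating the noise as a single vector removes the
coordinatewise estimates. A comparison of norms replaces the limit.

The contributions are the following:
\begin{itemize}[itemsep=0pt]
\item \textbf{A short proof of tolerance: }
We obtain the original threshold with explicit constants, simultaneously
for all attacks (Theorem~\ref{thm:main}). The whole proof is
Appendix~\ref{app:main}, which relies on no other result of this paper or
of~\cite{liu16}.

\item \textbf{An explicit form of the recovery criterion: }
One construction gives the impossibility results of~\cite{liu16} for
subspace recovery, both with and without feature noise
(Theorem~\ref{thm:norec}).

\item \textbf{The limits of the statement: }
Liu et al.\ leave open what their constants may depend on. We show that the
theorem is false with universal constants, and that it is false without the
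recovery assumption when the features are noisy. For small feature noise we
prove a substitute (Section~\ref{sec:limits}).
\end{itemize}

\noindent{\bf Related Work: }
The regression step of T-PCR is Rousseeuw's least trimmed squares
estimator~\cite{rousseeuw}. Our starting point, that the retained examples
overlap the pristine ones, is also that of Liu et al. Jagielski et
al.~\cite{jagielski} use the same overlap to bound the error of trimmed
regression on part of the training set. Combining an overlap with the
triangle inequality is the classical argument for minimum-distance
decoding, and versions of it are standard in real-valued error correction
and secure estimation~\cite{candes,fawzi,mishra}. Our constant $\kappa$ is
a normalized reciprocal of the subset strong convexity constant of Bhatia
et al.~\cite{bhatia}. We claim none of these tools as new; our point is
that they suffice. Maunu and Lerman~\cite{maunu} also derive the counting
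condition for noise-free subspace recovery. Conditions on the mass near
hyperplanes, like the one in Corollary~\ref{col:iid}, appear in
Davies~\cite{davies} and in You and Liu~\cite{you}. Sharper rates for
trimmed estimators are known under further distributional
assumptions~\cite{pensia,you}. Our lower bounds use Le Cam's two-point
method and the leverage-point attack familiar from maximum-bias
calculations~\cite{martin}.

\section{Problem Setup and Solution Overview}
\label{sec:setup}

We use the model of~\cite{liu16}. Norms are Euclidean for vectors and
Frobenius for matrices, and $M^\cI$ consists of the rows of $M$ indexed by
$\cI$. For a subspace $W\subseteq\mathbb{R}^m$ with orthogonal projection
$P_W$, put $d(M,W)=\|M-MP_W\|$. The data arise in three stages:
\begin{enumerate}[itemsep=0pt]
\item {\bf Ground truth:} $\X_\star$ is an $n\times m$ matrix of rank
$k\ge1$, with row space $V_\star$ and projection $P_\star=P_{V_\star}$. The
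true model is $\bs\in\mathbb{R}^m$.

\item {\bf Noise:} The pristine data are $\X_0=\X_\star+\N$ and
$\y_0=\X_\star\bs+e$, where $e$ has independent $\mathcal{N}(0,\sigma^2)$
entries. As in \cite[Section~3.2]{liu16}, the only condition on $\N$ is
that $\X_\star$ be a best rank-$k$ approximation of $\X_0$. In particular,
it is the closest matrix with rows in $V_\star$, so
\begin{equation}\label{eq:proj}
\X_0P_\star=\X_\star .
\end{equation}

\item {\bf Corruption:} An attacker who sees everything inserts
$n_1=\gamma n<n$ arbitrary examples at arbitrary positions. The learner
receives the result $\langle\X,\y\rangle$, but not the index set $\cO$ of
the pristine examples.
\end{enumerate}

The test point $x$ is a random row vector in $V_\star$ with
$0<E\|x\|^2<\infty$. For instance, it may be a uniformly chosen row of
$\X_\star$, or a fresh draw from a law that generated those rows. Put
$q(v)=E_x[(xv)^2]$. The loss of an estimate $\bh$ is $q(\bh-\bs)$, and it is
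compared with the threshold\footnote{The text of~\cite{liu16} calls
$\sigma$ the variance, but its proof uses $\sigma$ as the standard
deviation. Its Lemma~1 has $\log c$ where the proof has $\log h$. We follow
the proof in both cases and write $z$ for $h$.}
\[
\delta(z)=4\sigma^2\Big(1+\sqrt{\tfrac{1}{1-\gamma}}\Big)^2\log z .
\]

\begin{defn}[Tolerance]
A learner is \emph{tolerant} if there are $c_1,c_2>0$ such that
$\Pr[q(\bh-\bs)>\delta(z)]\le c_1z^{-c_2}$ for all true models $\bs$, all
attackers and all $z>1$.
\end{defn}

This is the $(f,l,\delta)$-tolerance of~\cite{liu16}, with their choices of
$f$, $l$ and $\delta$. The pristine features are held fixed.

\subsection{Solution overview and paper organization}

Call a set of $n-n_1$ pristine indices a \emph{core}. Only $n_1$ examples
are malicious, so \emph{every set of $n$ indices contains a core}. Each
step of T-PCR retains $n$ examples, and fits them at least as well as the
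truth fits the pristine data. Each step therefore nearly agrees with the
truth on some core.

Section~\ref{sec:rec} applies this remark to the subspace, and
Section~\ref{sec:tpcr} applies it to the regression.
Section~\ref{sec:limits} shows which stronger readings of the theorem fail.

\section{Robust Subspace Recovery}
\label{sec:rec}

The first step of T-PCR is Algorithm~\ref{alg:sub}. Here and below, ties
may be broken in any way, and a guarantee must cover every minimizer.
Appendix~\ref{app:rec} contains the proofs for this section.

\begin{algorithm}[h]
\caption{Subspace recovery \cite[Algorithm~2]{liu16}}\label{alg:sub}
Minimize $d(\X^\cI,V)$ over $k$-dimensional subspaces $V$ and sets $\cI$ of
$n$ indices.\\
\textbf{return} $V$.
\end{algorithm}

\subsection{Warmup: Noise-free Features}

The relevant condition on the ground truth is
\begin{equation}\label{eq:C}
\operatorname{rank}(\X_\star^\cJ)=k\quad\text{for every core }\cJ.\tag{C}
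\end{equation}
Liu et al.\ write it as $n_1+\mathit{MS}_{k-1}(\X_\star)<n$, where
$\mathit{MS}_{k-1}$ is the largest size of a set of rows with rank below
$k$.

\begin{thm}[{\cite[Theorem~2]{liu16}}]\label{thm:rec}
If $\N=0$ and \eqref{eq:C} holds, then Algorithm~\ref{alg:sub} returns
$V_\star$ under every attack.
\end{thm}

\subsection{The Remaining Cases}

Exact recovery can be guaranteed in no other case.

\begin{thm}\label{thm:norec}
Let $k<m$ and $n_1\ge1$, and suppose that $\N\ne0$ or that \eqref{eq:C}
fails. Then some attack produces a matrix $\X$ that also arises from a
second instance, with a different rank-$k$ row space and with feature noise
of norm at most $\|\N\|$. Hence no algorithm recovers the subspace from
$\X$ with probability above $1/2$ in both instances. Moreover,
Algorithm~\ref{alg:sub} has a minimizer other than $V_\star$ on $\X$.
\end{thm}

Liu et al.\ express their criterion as $\mathit{SR}>\mathit{NR}$. Here
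$\mathit{NR}=\|\N\|$, and $\mathit{SR}$ minimizes $d(\X_0^\cJ,W)$ over cores
$\cJ$ and $k$-dimensional $W\ne V_\star$. This minimum need not be attained,
so we read the criterion as saying that all these distances exceed
$\|\N\|$. For $k<m$ and $n_1\ge1$, Appendix~\ref{app:rec} shows that this
holds exactly when $\N=0$ and \eqref{eq:C} holds. With this reading,
Theorems~\ref{thm:rec} and~\ref{thm:norec} give Theorems~1--4
of~\cite{liu16}.

\section{Trimmed Principal Component Regression}
\label{sec:tpcr}

Algorithm~\ref{alg:tpcr} states T-PCR without coordinates. To recover the
original form, let the rows of $\mathbf{B}$ be an orthonormal basis of $V$
and substitute $\beta=\mathbf{B}^T\beta_U$.

\begin{algorithm}[h]
\caption{T-PCR \cite[Algorithm~3]{liu16}}\label{alg:tpcr}
\begin{enumerate}[itemsep=0pt]
\item Obtain $V$ from Algorithm~\ref{alg:sub}.
\item Minimize $\|\y^\cI-\X^\cI\beta\|$ over $\beta\in V$ and sets $\cI$ of
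$n$ indices.
\item \textbf{return} the minimizing vector $\bh$.
\end{enumerate}
\end{algorithm}

The following lemma is all that we need to know about the second step.

\begin{lm}\label{lm:core}
Under every attack there is a core $\cJ$ such that
\[
\|\X_0^\cJ(\bh-b)\|\le2\|\y_0-\X_0b\|\qquad\text{for all }b\in V.
\]
\end{lm}

Intuitively, $\bh$ and $b$ are both close to the labels on the examples
that are both retained and pristine, so they are close to each other there.
To pass from a core to the test point, let $\kappa\in(0,\infty]$ be the
least constant such that
\begin{equation}\label{eq:kappa}
q(v)\le\kappa\,\frac{\|\X_\star^\cJ v\|^2}{n-n_1}
\qquad\text{for all }v\in\mathbb{R}^m\text{ and all cores }\cJ,
\end{equation}
with $\kappa=\infty$ if no finite constant works. We can now state the main
theorem. It is proved, together with the lemma, in
Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
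Suppose that \eqref{eq:C} holds. Then $\kappa<\infty$. For each $z>1$, with
probability at least
\[
1-(4^\kappa/z)^{n/(4\kappa)}
\]
over $e$, the bound $q(\bh-\bs)\le\delta(z)$ holds simultaneously for all
attacks and all runs of T-PCR in which $V=V_\star$. In particular, if the
subspace is recovered, then T-PCR is tolerant with
\[
c_1=16^\kappa,\qquad c_2=\min\{2,\ n/(4\kappa)\}.
\]
\end{thm}

\noindent{\bf Comparison with the original statement: }
Theorem~5 of~\cite{liu16} is stated under the assumption, made at the start
of their Section~4, that the low-rank subspace is recovered. By
Theorem~\ref{thm:norec}, recovery against every attacker already implies
\eqref{eq:C}. Thus Theorem~\ref{thm:main} adds no hypothesis, and it has the
same threshold. It also covers noisy features whenever the first step
happens to succeed.

Their Lemma~1 names the exponent $c_2=2$ and is argued in the limit
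$n\to\infty$. We obtain this exponent as soon as $n\ge8\kappa$. We do not
claim it for smaller $n$: by Theorem~\ref{thm:lower} below, it is in general
out of reach of every learner when $n<\kappa/4$. For independently sampled
rows, our constants stay bounded in their limit.

\begin{col}\label{col:iid}
Fix $V_\star$ and the law of $x$. Let the rows of $\X_\star$ be independent
copies of $x$, let $e$ be independent of the features, and let
$n_1\le\bar\gamma n$. Suppose that $\Pr[xv\ne0]>\bar\gamma$ for every nonzero
$v\in V_\star$. Then there is a constant $K$, depending only on $\bar\gamma$
and the law of $x$, such that almost surely \eqref{eq:C} holds and
$\kappa\le K$ for all large $n$. Consequently, conditionally on the
features, Theorem~\ref{thm:main} eventually applies with $c_1=16^K$ and
$c_2=2$.
\end{col}

The hypothesis is the population form of \eqref{eq:C}. It holds for every
$\bar\gamma<1$ if $x$ has a density on $V_\star$. The proof is in
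Appendix~\ref{app:iid}.

\section{Limits of the Guarantee}
\label{sec:limits}

The results of this section are not needed for Theorem~\ref{thm:main}. They
explain why it takes the form that it does, and are proved in
Appendix~\ref{app:limits}.

\subsection{Dependence on the Features}

Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{thm:lower}
Let $\sigma>0$ and $n_1\ge1$, and let $q$ be positive definite on
$V_\star$, so that $\kappa=\infty$ exactly when \eqref{eq:C} fails.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every learner, even one that is told $V_\star$, and every $z>1$,
some true model and attack give
\[
\Pr[q(\bh-\bs)>\delta(z)]\ge\Phi\big(-4\sqrt{(n/\kappa)\log z}\,\big).
\]
Hence tolerance requires both \eqref{eq:C} and $c_2\le8n/\kappa$.

\item Suppose also that $\N=0$, that \eqref{eq:C} holds, and that
$n_1\ge4k$. Then some attack makes the loss of T-PCR exceed
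$\delta(\exp(\gamma\kappa/64))$ with probability at least
$1-128/(\gamma^2n)$.
\end{enumerate}
\end{thm}

By (a), the exponent $n/(4\kappa)$ in Theorem~\ref{thm:main} is within a
factor $32$ of the best possible. By (b), for fixed $\gamma$ and $c_2$ and
large $n$, the constant $c_1$ must grow exponentially with $\kappa$.

Large values of $\kappa$ occur even in the setting of
Corollary~\ref{col:iid}. Take $k=1$ and a unit vector $u$. Let $x=u$ with
probability $\gamma/2$, and $x=\eta u$ otherwise, where $\eta>0$ is small.
For large $n$ some core consists of short rows only, so
$\kappa\ge\gamma/(2\eta^2)$. The tolerance theorem is therefore false with
universal constants, even in the limit $n\to\infty$.

\subsection{Dealing with Inexact Recovery}

The recovery assumption cannot simply be deleted. Let $n=m=2$, $k=n_1=1$
and $\sigma=0$. Let $\X_0$ have rows $(1,\eta)$ and $(1,-\eta)$ with
$0<\eta<1$, so that both rows of $\X_\star$ are $(1,0)$. Take $x=(1,0)$ and
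$\bs=(1,0)^T$. If the attacker duplicates the first example, both steps
retain the two identical copies, and $\bh=(1,\eta)^T/(1+\eta^2)$. The loss
is $\eta^4/(1+\eta^2)^2$, whereas $\delta(z)=0$.

For small feature noise, a term of this fourth order is all that is
missing.

\begin{thm}\label{thm:noise}
Suppose that \eqref{eq:C} holds, and let $s>0$ be the minimum, over cores
$\cJ$, of the $k$-th singular value of $\X_\star^\cJ$. If $\|\N\|\le s/4$,
then under every attack T-PCR satisfies
\[
q(\bh-\bs)\le\frac{9\kappa}{n-n_1}
\Big(\|e\|+\frac{3\|\N\|^2\|\bs\|}{s}\Big)^2 .
\]
\end{thm}

\section{Conclusion}

T-PCR is tolerant because it agrees with the true model, up to twice the
norm of the label noise, on some $n-n_1$ pristine examples. Markov's
inequality turns this fact into the theorem of Liu et al. The constants
measure how well such a set of examples determines the predictions, and no
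learner can avoid depending on that quantity.

\appendix

\section{Proof of Theorems in Section~\ref{sec:rec}}
\label{app:rec}

\subsection{Theorem~\ref{thm:rec}}

\begin{proof}
The pair $(V_\star,\cO)$ has cost zero, so every minimizer has cost zero.
Thus $V$ contains the rows of some core, and these span $V_\star$. Both
spaces have dimension $k$.
\end{proof}

\subsection{Theorem~\ref{thm:norec}}

\begin{proof}
We first find $\cR\subseteq\cO$ with $1\le|\cR|\le n_1$, and a
$k$-dimensional $W\ne V_\star$, such that
\begin{equation}\label{eq:W}
d(\X_0^{\cO\setminus\cR},W)\le\|\N\|.
\end{equation}
If $\N\ne0$, let $\cR$ index one nonzero row of $\N$. Then $V_\star$
satisfies \eqref{eq:W} strictly, so any sufficiently close $W\ne V_\star$
will do. If $\N=0$, take a core of rank below $k$, and add rows of
$\X_\star$ until the span $H$ has dimension $k-1$. Let $\cR$ index the rows
outside $H$, and let $W$ be spanned by $H$ and a vector outside $V_\star$.

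Choose $w\in W$ at distance more than $\|\N\|$ from $V_\star$. Form $\X_0'$
from $\X_0$ by replacing each row indexed by $\cR$ with $w$. This matrix has
rank at least $k$. Indeed, in the first case $\X_0$ has rank above $k$ and
only one row changes, and in the second case the rows of $\X_0'$ span $W$.
Also
\[
d(\X_0',W)\le\|\N\|<d(\X_0',V_\star).
\]
A best rank-$k$ approximation of $\X_0'$ therefore has rank $k$, error at
most $\|\N\|$, and a row space other than $V_\star$. This is the second
instance.

Let $\X$ consist of $\X_0$ and $n_1$ copies of $w$. It also consists of the
rows of $\X_0'$ and $n_1$ further rows, so it arises from both instances.
Finally, every set of $n$ indices other than $\cO$ includes a copy of $w$.
Hence $V_\star$ costs at least $\|\N\|$ in Algorithm~\ref{alg:sub}, while
$W$ costs at most $\|\N\|$.
\end{proof}

The set $\cO\setminus\cR$ contains a core, so \eqref{eq:W} shows that the
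criterion $\mathit{SR}>\mathit{NR}$ fails in these cases. Conversely, if
$\N=0$ and \eqref{eq:C} holds, then no $k$-dimensional $W\ne V_\star$
contains the rows of a core, and the criterion holds.

\section{Proof of Lemma~\ref{lm:core} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lm:core}]
Let $(\bh,\cI)$ be the minimizing pair, and take a core
$\cJ\subseteq\cI\cap\cO$. The triangle inequality, followed by comparison
with the feasible pair $(b,\cO)$, gives
\[
\|\X_0^\cJ(\bh-b)\|\le\|\y^\cI-\X^\cI\bh\|+\|\y_0-\X_0b\|
\le2\|\y_0-\X_0b\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both sides of \eqref{eq:kappa} depend only on $P_\star v$. By \eqref{eq:C},
each of the finitely many forms $\|\X_\star^\cJ v\|^2$ is positive definite
on $V_\star$, and so dominates a positive multiple of $q$. Hence
$\kappa<\infty$.

Let $V=V_\star$ and $b=P_\star\bs$. By \eqref{eq:proj}, we have
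$\y_0-\X_0b=e$ and $\X_0(\bh-b)=\X_\star(\bh-\bs)$. Lemma~\ref{lm:core} and
\eqref{eq:kappa} now give, for every attack,
\[
q(\bh-\bs)\le\frac{4\kappa\|e\|^2}{n-n_1},
\qquad\text{whereas}\qquad
\delta(z)\ge\frac{4\sigma^2n\log z}{n-n_1}.
\]
This settles the case $\sigma=0$. Otherwise, the loss can exceed
$\delta(z)$ only if $\exp(\|e\|^2/(4\sigma^2))>z^{n/(4\kappa)}$. The left
side has mean $2^{n/2}$, because $E\exp(g^2/4)=\sqrt2$ for a standard normal
$g$. By Markov's inequality, this event has probability at most
\[
2^{n/2}z^{-n/(4\kappa)}=(4^\kappa/z)^{n/(4\kappa)}.
\]
A probability is also at most $1$, so we may lower the exponent to $c_2$.
This gives the bound $(4^\kappa/z)^{c_2}\le16^\kappa z^{-c_2}$.
\end{proof}

\section{Proof of Corollary~\ref{col:iid}}
\label{app:iid}

\begin{proof}
For each unit vector $v\in V_\star$, choose $r>0$ so small that
\[
\Pr\big[\,|xv|>r(1+\|x\|)\,\big]>\bar\gamma+r .
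\]
This is possible because the left side tends to $\Pr[xv\ne0]$ as
$r\downarrow0$. On the displayed event, $|xw|>r$ for every $w$ in the open
ball of radius $r$ about $v$. Finitely many such balls cover the unit sphere
of $V_\star$. Let $\rho$ be their smallest radius.

Apply the strong law of large numbers to these finitely many fixed events.
Almost surely, for all large $n$, every unit $w\in V_\star$ has
$|x_iw|>\rho$ for at least $(\bar\gamma+\rho)n$ rows $x_i$ of $\X_\star$. A
core omits at most $\bar\gamma n$ rows, so $\|\X_\star^\cJ w\|^2\ge\rho^3n$
for every core $\cJ$. This gives \eqref{eq:C}. Since $q(w)\le E\|x\|^2$, it
also gives $\kappa\le K:=E\|x\|^2/\rho^3$.
\end{proof}

\section{Proof of Theorems in Section~\ref{sec:limits}}
\label{app:limits}

\subsection{Theorem~\ref{thm:lower}}

\begin{proof}
By compactness of $\{v\in V_\star:q(v)=1\}$, there are $v\in V_\star$ and a
core $\cJ$ with
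\[
q(v)=1,\qquad\|\X_\star^\cJ v\|^2=(n-n_1)/\kappa,
\]
where $1/\infty=0$. Since $\gamma>0$, we also have
$\delta(z)<16\sigma^2\log z/(1-\gamma)$.

(a) Take $t>0$ with $t^2=16\sigma^2\log z/(1-\gamma)$, and consider the two
true models $\pm tv$. The attacker duplicates the features of the $n_1$
pristine examples outside $\cJ$. It labels each copy according to the
opposite model, with fresh noise, and puts each original and its copy in
random order. These pairs have the same law under both models, and are
independent of $\y^\cJ\sim\mathcal{N}(\pm t\X_\star^\cJ v,\sigma^2I)$. By
the Neyman--Pearson lemma, any guess of the sign errs under one of the
models with probability at least
\[
\Phi\big(-t\|\X_\star^\cJ v\|/\sigma\big)
=\Phi\big(-4\sqrt{(n/\kappa)\log z}\,\big).
\]
The two models are at distance $2t$ in the seminorm $\sqrt q$. Guessing the
one nearer to $\bh$ is thus correct whenever the loss is at most
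$\delta(z)<t^2$. This proves the inequality. Its right side is $1/2$ if
$\kappa=\infty$, and is $z^{-8n/\kappa+o(1)}$ as $z\to\infty$ otherwise.

(b) Take $t>0$ with $t^2=\kappa\sigma^2\gamma/(2(1-\gamma))$, so that
$\|t\X_\star^\cJ v\|^2=\sigma^2n_1/2$. Put
\[
A=\sigma^{-2}\|e^\cJ-t\X_\star^\cJ v\|^2,\qquad
R=\sigma^{-2}\min_\beta\|\y_0-\X_\star\beta\|^2 .
\]
The variable $A$ is noncentral chi-square, with mean $n-n_1/2$ and variance
$2n$, while $R\sim\chi^2_{n-k}$. So $R-A$ has mean at least $n_1/4$ and
variance at most $8n$. By Chebyshev's inequality, $A<R$ with probability at
least $1-128/(\gamma^2n)$.

Let $a=E_x[(xv)x]\in V_\star$. Then $av=1$, and $(aw)^2\le q(w)$ for all $w$
by Cauchy--Schwarz. The attacker inserts $n_1$ examples with features $Ma$
and label $Ma(\bs+tv)$, where $M=4\|e\|/t$. Theorem~\ref{thm:rec} gives
$V=V_\star$. The model $P_\star\bs+tv$ has squared cost $\sigma^2A$ on $\cJ$
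together with the inserted examples. If $A<R$, the retained set is therefore
not $\cO$, and so it contains an inserted example. The optimal cost is at
most $\|e\|$, so that example satisfies $M|t-a(\bh-\bs)|\le\|e\|$. Hence
\[
q(\bh-\bs)\ge(3t/4)^2>t^2/2>\delta(\exp(\gamma\kappa/64)).\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:noise}}

\begin{proof}
The pair $(V_\star,\cO)$ has cost $\|\N\|$ in Algorithm~\ref{alg:sub}. So
some core $\cK$ has $d(\X_0^\cK,V)\le\|\N\|$, and hence
$d(\X_\star^\cK,V)\le2\|\N\|$. Every unit vector of $V_\star$ equals
$c\X_\star^\cK$ for some row vector $c$ with $\|c\|\le1/s$, and thus lies
within $2\|\N\|/s\le1/2$ of $V$. The largest principal angle $\theta$
between the two $k$-dimensional spaces therefore satisfies
$\sin\theta\le1/2$ and $\tan\theta\le3\|\N\|/s$.

It follows that $P_\star$ maps $V$ bijectively onto $V_\star$. Also
$\N P_\star=0$ by \eqref{eq:proj}, so for every $w\in V$ and every core
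$\cJ$,
\[
\|\N w\|\le\|\N\|\,\|w-P_\star w\|
\le\frac{3\|\N\|^2}{s}\|P_\star w\|
\le\frac{3}{16}\|\X_\star^\cJ w\|.
\]
Choose $b\in V$ with $P_\star b=P_\star\bs$, and put $w=\bh-b$. Then
$\y_0-\X_0b=e-\N b$, and the core given by Lemma~\ref{lm:core} satisfies
\[
\frac{13}{16}\|\X_\star^\cJ w\|\le\|\X_0^\cJ w\|\le2\|e-\N b\|
\le2\Big(\|e\|+\frac{3\|\N\|^2\|\bs\|}{s}\Big).
\]
Since $q(\bh-\bs)=q(w)$ and $32/13<3$, inequality \eqref{eq:kappa} completes
the proof.
\end{proof}

\end{document}
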